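\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[left=24mm,right=24mm,top=35mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\mch}{\mathcal H}
\newcommand{\mcp}{\mathcal P}
\newcommand{\mct}{\mathcal T}
\newcommand{\mcf}{\mathcal F}
\newcommand{\mbc}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\bH}{\mathbf H}
\newcommand{\id}{\mathds 1}
\newcommand{\ad}{^{\dagger}}
\newcommand{\ot}{\otimes}
\newcommand{\ts}{^{\otimes 2}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Num}{\mathsf N}
\newcommand{\Spin}{\operatorname{Spin}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title[Testing hereditary properties of fermionic states]{Every hereditary property of pure fermionic states\\ is testable with a mode-independent number of copies}
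\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Pure fermionic Gaussian states can be tested with a number of copies that does not grow with the number of modes, and one proof of this works by conditioning on the modes one at a time. We ask whether stability under such conditioning is by itself enough to make a family testable, and show that it is. Call a family of pure even-parity states \emph{hereditary} if it is closed under matchgates, the addition of an empty mode, and post-selection of a mode on being empty. For every such family and every $\eps>0$, a mode-independent number of copies suffices to decide, with two-sided error, whether an unknown pure state belongs to the family or is $\eps$-far from it. Examples include bounded Gaussian rank, and preparability with a bounded number of non-Gaussian gates when post-selection is free. The proof uses compactness and gives no explicit dependence on $\eps$. It rests on a structure theorem: for each $m$, either post-selected Gaussian operations on one copy of an even state approximate every even $m$-mode state, or that state is exactly a superposition of boundedly many Gaussian states with boundedly many excitations each. The bounds depend only on $m$.
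\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
A basic problem in quantum property testing~\cite{mdw} is to identify the families of states that can be recognised from a number of copies independent of the system size. Product states~\cite{hm} and stabiliser states~\cite{gnw} are the classic examples. They have recently been joined by the pure fermionic Gaussian states, for which the Bell sampling test~\cite{bravyi,tarabunga,haug} needs only $\Theta(\eps^{-2})$ copies~\cite{wl,rad,iyer,briet}. Many of the families that matter in fermionic computation are larger, however. Superpositions of a few Gaussian states remain classically simulable~\cite{dias,cudby}, and states prepared with a few non-Gaussian gates can be learned from polynomially many copies~\cite{mele}. Bell sampling yields lower bounds on the number of such gates~\cite{tarabunga}, but we know of no mode-independent tester for either family.

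Our starting point is the analysis of the Bell test by West and Larocca~\cite{wl}. They condition on the occupation of one mode, observe that the test restricts to the same test on the remaining modes, and recurse. The larger families just mentioned also survive this conditioning, provided that post-selection is counted as free. Concretely, then, suppose we know only that a family is \emph{hereditary}, that is, closed under post-selected Gaussian operations. Must it be testable with a mode-independent number of copies? For dense graphs, the analogous statement is the theorem of Alon and Shapira~\cite{as} that every property inherited by induced subgraphs is testable. For chains of qudits it is false: matrix product states of a fixed bond dimension are closed under local operations and post-selection, but testing them on $n$ sites requires $\Omega(\sqrt n)$ copies~\cite{sw}.

We show that for pure fermionic states the answer is yes (Theorem~\ref{thm:main}). The family need not be smooth, algebraic, or characterised by a two-copy measurement. In return for this generality, our testers have two-sided error, we obtain no rate in $\eps$, and we make no claim about running time. The main ingredient is a description of the states that a hereditary family can contain (Theorem~\ref{thm:structure}). Every pure non-Gaussian state of definite parity is universal given sufficiently many copies~\cite{hebenstreit}. We show that a \emph{single} copy is already universal for $m$-mode states under post-selection, unless it is a bounded superposition of boundedly excited Gaussian states.

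The argument has an algebraic half and an analytic half. The first borrows Draisma's method of differentiating an equation of least degree~\cite{draisma}, and the principle that forms of high strength are universal~\cite{bde,kz,bdde}. The closest work here is that of Chiu, Draisma, Eggermont, Seynnaeve and Tairi~\cite{cdest} (see also~\cite{nekrasov}), who show that Zariski closed hereditary families, or ``half-spin varieties'', are determined at a finite level. The second half follows the use of limit objects in graph testing~\cite{ls,es}, and relies on an extension of the path argument of Ref.~\cite{wl}. We first set up the problem, and then take the two halves in turn.

\section{The general setting}\label{sec:gen}
We identify the Fock space of $n$ modes with the exterior algebra $\mch_n=\bigwedge\mbc^n$, writing its product by juxtaposition. The occupation basis vectors are $v_S=\prod_{i\in S}v_i$, the vacuum is $1$, and the even subspace is $\mch_n^+$. A \emph{form} is a homogeneous element, and $x^{(k)}$ is the degree-$k$ part of $x$. We write $a_i$ for the annihilation operators, $c_1,\ldots,c_{2n}$ for the Majoranas, and $\Num$ for the particle number. A linear map $A:\mbc^n\to\mbc^m$ induces an algebra homomorphism $\Gamma(A):\mch_n\to\mch_m$. For $m\leq n$ we regard $\mch_m$ as a subspace of $\mch_n$, with orthogonal projection $\pi_m$.

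\begin{defn}
A family $\mcp=(\mcp_n)_n$ of subsets $\mcp_n\subseteq\mch_n^+$ is \emph{hereditary} if it is closed under complex scalar multiples, matchgates, the inclusions $\mch_m\subseteq\mch_n$, and the projections $\pi_m$. Compositions of these operations are called \emph{Gaussian operators}.
\end{defn}

For a unit vector $\psi$, let $d_\mcp(\psi)$ be its Euclidean distance from the cone $\mcp_n$. This is also its trace distance from the states in the family. Passing to the Euclidean closure changes neither $d_\mcp$ nor heredity, so \emph{we assume from now on that each $\mcp_n$ is closed}. We call $\mcp$ \emph{proper} if $\mcp_m\neq\mch_m^+$ for some $m$. Families of odd states can be handled by first applying $c_1$.

We use three standard facts about Gaussian operators (cf.~\cite{bravyi}).
\begin{itemize}[leftmargin=*]
\item They include every $\Gamma(A)$ and every element of the complexified matchgate group $\Spin(2n,\mbc)$. Indeed, a beam splitter with an empty, post-selected ancilla gives $t^{a_1\ad a_1}$ for $0\leq t\leq1$. A particle--hole flip gives $t>1$ up to a scalar, and the singular value and Cartan decompositions give the rest.
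\item By adding all ancillas first and projecting last, every Gaussian operator into $\mch_M$ can be written as $z\pi_Mg$, with $z\in\mbc$ and $g\in\Spin(2N,\mbc)$, for all large $N$.
\item They send Gaussian states to multiples of Gaussian states.
\end{itemize}

Our testers will simply estimate a few expectation values. A \emph{statistic} is a uniformly bounded sequence $O=(O_n)_n$ of Hermitian operators on $\mch_n^{\ot k}$, with $k$ fixed, and we put $O(\psi)=\langle\psi^{\ot k},O_n\psi^{\ot k}\rangle$. To show that finitely many statistics suffice, we study objects indexed by $\nu$ in a set carrying an ultrafilter. ``For almost all $\nu$'' means on a set in the ultrafilter, and boundedness and limits in $\nu$ are understood in the same sense. Thus bounded scalars always converge, and a choice among finitely many options is the same for almost all $\nu$.

\begin{defn}
Unit vectors $\psi_\nu,\phi_\nu\in\mch_{n_\nu}$ are \emph{twins} if $\lim_\nu\big(O(\psi_\nu)-O(\phi_\nu)\big)=0$ for every statistic $O$.
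\end{defn}

\begin{lem}\label{lem:twins}
Suppose that $\lim_\nu d_\mcp(\psi_\nu)=0$ whenever $\psi_\nu$ and $\phi_\nu$ are twins and $\phi_\nu\in\mcp$. Then for each $\eps>0$ there is a constant $k$ such that, for every $n$ and $0<\delta<1/2$, states in $\mcp_n$ can be distinguished from states with $d_\mcp\geq\eps$ using $k\log(1/\delta)$ copies, with error probability at most $\delta$.
\end{lem}
\begin{proof}
We claim that there are a finite set $\mathcal S$ of statistics and a $\tau>0$ with the following property: for every $n$, any $\eps$-far state and any state in $\mcp_n$ differ by more than $\tau$ on some member of $\mathcal S$. If not, choose a counterexample $\psi_\nu,\phi_\nu$ for each pair $\nu=(\mathcal S,\tau)$. Take an ultrafilter containing, for each pair, the set of all pairs with larger $\mathcal S$ and smaller $\tau$. The counterexamples are then twins, contrary to the hypothesis.

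The tester estimates each statistic in $\mathcal S$ to within $\tau/2$, and accepts if some state in $\mcp_n$ matches all of the estimates to within $\tau/2$. Hoeffding's inequality gives the number of copies.
\end{proof}

To verify the hypothesis of Lemma~\ref{lem:twins}, we first need to know what the states $\phi_\nu$ can look like.

\section{Non-universal states}\label{sec:structure}
An \emph{excitation of degree $d$} is a vector $pg$, where $g$ is an even Gaussian state and $p$ is an even polynomial of degree at most $d$ in the Majoranas.

\begin{thm}\label{thm:structure}
Let $\mcp$ be a proper hereditary family.
\begin{enumerate}[(a),leftmargin=*]
\item There are $r$ and $d$ such that every member of $\mcp$, on any number of modes, is a sum of $r$ excitations of degree $d$.
\item Given $\phi_\nu\in\mcp_{n_\nu}$, there are $r$ and $d$, and decompositions $\phi_\nu=\sum_{j=1}^r\chi_{j,\nu}$ into excitations of degree $d$ for almost all $\nu$, whose terms can be processed independently. That is, for each $M$, almost all $\nu$ satisfy
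\begin{equation}\label{eq:independent}
\sum_jK_j\chi_{j,\nu}\in\mcp_M\qquad\text{for all Gaussian operators }K_1,\ldots,K_r:\mch_{n_\nu}\to\mch_M.
\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
Part (a) follows by applying (b) to a putative sequence of counterexamples. In (b), if $n_\nu$ is bounded we can take $r=1$, so assume that $n_\nu\to\infty$. There are four steps:
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item The family satisfies a polynomial equation.
\item Differentiating that equation expresses $\phi_\nu$ as a power series in boundedly many forms.
\item These forms may be taken to be generic.
\item A power series in generic forms is universal unless it is an exponential polynomial.
\end{enumerate}

\medskip\noindent\textit{Step 1.}
Suppose that $\mcp_{m_0}\neq\mch_{m_0}^+$. For each nonempty even set $S\subseteq\{1,\ldots,m_0\}$, let $b_S$ be a product of $|S|$ basis vectors, with disjoint blocks of modes used for different $S$. Put
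\begin{equation}\label{eq:cats}
\omega=\prod_S(1+b_S)\in\mch_m^+,
\end{equation}
where $m$ is the total number of modes used. A suitable $\Gamma(A)$ sends $\omega$ to $\prod_S(1+z_Sv_S)=\exp(\sum_Sz_Sv_S)$, for any scalars $z_S$. Every even vector with vacuum coefficient one is of this form. Hence the polynomial map $(z,A)\mapsto z\Gamma(A)\phi$ has dense image in $\mch_{m_0}^+$ when $\phi=\omega$, and some Jacobian minor of size $\dim\mch_{m_0}^+$ is nonzero at some point.

Regard this minor, at this point, as a polynomial $f$ in $\phi\in\mch_m^+$. Whenever $f(\phi)\neq0$ the map is dominant, so its image is dense. Thus $f$ is a nonzero polynomial vanishing on $\mcp_m$.

\medskip\noindent\textit{Step 2.}
Let $W$ be a finite-dimensional space with a basis, and let $x\in W\ot\mch_n$, so that the $W$-coordinates of $x^{(k)}$ are $k$-forms. For a list $i=(i_1,\ldots,i_k)$ of distinct modes, let $x(i)\in W$ be the coefficient of $v_{i_1}\cdots v_{i_k}$. For $J\subseteq[k]$, let $i_J$ be the corresponding sublist, and write $t_J=\prod_{l\in J}t_l$.

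\begin{lem}\label{lem:diff}
Let $f$ be a polynomial on $W$, and let $C_J$, for $J\subseteq[k]$, be operators on $W$ with $C_\varnothing=\id$. Suppose that $f\big(\sum_Jt_JC_Jx(i_J)\big)=0$ for all $t\in\mbc^k$ and all lists $i$. Then the $k$-form $df_{x^{(0)}}(C_{[k]}x^{(k)})$ is a polynomial in the coordinates of $x^{(0)},\ldots,x^{(k-1)}$. This polynomial depends only on $f$ and the $C_J$.
\end{lem}

This lemma and all later ones are proved in Appendix~\ref{app}. Write $\phi=\phi_\nu$ and $n=n_\nu$. The polynomial $f$ vanishes on $\{\pi_mg\phi:g\in\Spin(2n,\mbc)\}$. Replace $f$ by a nonzero partial derivative, of the highest possible order, which still vanishes on this set. Then the derivative of $f$ in some basis direction $v_T$ takes a value $h\neq0$ at some $\pi_mg\phi$. There are finitely many choices of $f$ and $T$, so they are the same for almost all $\nu$.

View $x=g\phi$ as an element of $\mch_m\ot\mch_{n-m}$, with coordinates $x_S$, and extend $f$ to $\mch_m$ by ignoring the odd part. For $u_1,\ldots,u_k\leq2m$ and distinct $i_1,\ldots,i_k>m$ we have
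\[
f\Big(\pi_m\prod_{l=1}^k(1+t_lc_{u_l}a_{i_l})\,x\Big)=0,
\]
because each factor is the exponential of a quadratic operator. Lemma~\ref{lem:diff} applies, with $C_{[k]}$ acting on $x^{(k)}$ as $\pm c_{u_1}\cdots c_{u_k}$. If $k\geq2m$, these products span all operators on $\mch_m$ with the parity of $k$. In particular their span contains $|v_T\rangle\langle v_S|$ whenever $|S|\equiv k\pmod 2$, and for the other $S$ we have $x_S^{(k)}=0$. So for all $k\geq2m$, the form $h\,x_S^{(k)}$ is a fixed polynomial in coordinates of lower degree.

We record the outcome as follows. Take finitely many variables of positive degrees, two of which anticommute if both degrees are odd and commute otherwise. A \emph{formal state} is a formal power series $F$ in these variables, all of whose terms have even degree. Substituting forms $\zeta$ of the correct degrees on $N$ modes gives a \emph{specialisation} $F(\zeta)\in\mch_N^+$. Solving the above recursion gives
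\[
g\phi=G_\beta(\xi).
\]
Here $\xi$ lists $v_1,\ldots,v_m$ and the forms $x_S^{(k)}$ with $1\leq k<2m$, and $G_\beta$ is a formal state whose coefficients are fixed polynomials in $\beta=(x^{(0)},1/h)$.

\medskip\noindent\textit{Step 3.}
Call a tuple $\zeta$ of forms \emph{$N$-generic} if the tuples $\Gamma(A)\zeta$, as $A$ ranges over linear maps into $\mbc^N$, are dense among all tuples of the same degrees on $N$ modes. The next lemma is a version of the results of Refs.~\cite{bde,kz,bdde}, for which we include a short proof.

\begin{lem}\label{lem:generic}
Let $\xi_\nu$ be tuples of forms with a fixed list of positive degrees. There are tuples $\zeta_\nu$, again with a fixed list of positive degrees, such that for almost all $\nu$ each entry of $\xi_\nu$ is a polynomial in $\zeta_\nu$, and such that for each $N$ almost all $\zeta_\nu$ are $N$-generic.
\end{lem}

The coefficients of these polynomials depend on $\nu$, but they are bounded in number, so we append them to $\beta$. We now have $g_\nu\phi_\nu=F_{\beta_\nu}(\zeta_\nu)$, where $\beta$ ranges over a fixed affine space and the coefficients of $F_\beta$ are polynomials in $\beta$. Since $\Gamma(A)F_\beta(\zeta)=F_\beta(\Gamma(A)\zeta)$ and $\mcp_N$ is closed, it follows that for each $N$ and almost all $\nu$,
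\begin{equation}\label{eq:special}
\text{every $N$-mode specialisation of $F_{\beta_\nu}$ lies in }\mcp_N.
\end{equation}

Let $\langle F\rangle$ be the smallest closed hereditary family containing all specialisations of $F$. We claim that for each $M$ and almost all $\nu$,
\begin{equation}\label{eq:contained}
\langle F_{\beta_\nu}\rangle_M\subseteq\mcp_M.
\end{equation}
For $N\geq M$, let $X_\beta^N$ be the closure of the image of $(z,g,\zeta)\mapsto z\pi_MgF_\beta(\zeta)$, where $g$ and $\zeta$ involve $N$ modes. These are irreducible varieties that increase with $N$, so they stabilise, and their final value is $\langle F_\beta\rangle_M$.

The stabilisation is uniform in $\beta$. For each $D\leq2^M$, the set $\{\beta:\dim X_\beta^N\leq D\}$ is Zariski closed, being defined by the vanishing of Jacobian minors. These sets decrease with $N$, so they stabilise by the Hilbert basis theorem. Hence there is one $N$ with $X_\beta^N=\langle F_\beta\rangle_M$ for all $\beta$, and Eq.~\eqref{eq:contained} follows from Eq.~\eqref{eq:special}.

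\medskip\noindent\textit{Step 4.}
It remains to classify the formal states for which $\langle F\rangle$ is proper. Shifting an even variable by a monomial on fresh modes produces a matchgate whose parameter is the \emph{derivative} in that variable. Such gates generate everything unless $F$ satisfies a linear differential equation in each even variable. They also allow us to act separately on the eigenspaces of the derivatives.

\begin{lem}\label{lem:formal}
Let $F$ be a formal state with $\langle F\rangle_m\neq\mch_m^+$. Then $F=\sum_{j=1}^rF_j$ with $F_j=p_je^{\lambda_j}$, where the $p_j$ are even polynomials and the $\lambda_j$ are linear combinations of the variables of degree two. The number $r$ and the degrees of the $p_j$ are bounded in terms of $m$ and the list of degrees of the variables. Moreover, $\sum_jK_jF_j(\zeta)\in\langle F\rangle$ for all forms $\zeta$ and all Gaussian operators $K_j$ with a common target.
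\end{lem}

By Eq.~\eqref{eq:contained}, the lemma applies to $F_{\beta_\nu}$ for almost all $\nu$. Put $\chi_{j,\nu}=g_\nu^{-1}F_j(\zeta_\nu)$. These are excitations of bounded degree, because the exponential of a two-form is a multiple of a Gaussian state and conjugation by $g_\nu$ preserves the span of the Majoranas. The last sentence of the lemma and Eq.~\eqref{eq:contained} give Eq.~\eqref{eq:independent}.
\end{proof}

The dichotomy stated in the abstract is a special case. The even vectors whose Gaussian images are not dense in $\mch_{m_0}^+$ form a hereditary family. The polynomial of Step 1 vanishes on this family, so its closure is proper, and the resulting $r$ and $d$ depend only on $m_0$.

\section{Hereditary property testing}\label{sec:testing}
We can now prove our main result.

\begin{thm}\label{thm:main}
For every hereditary family $\mcp$ and every $\eps>0$ there is a constant $k(\mcp,\eps)$ with the following property. For all $n$ and all $0<\delta<1/2$, pure states in $\mcp_n$ can be distinguished from pure $n$-mode states with $d_\mcp(\psi)\geq\eps$ using at most $k(\mcp,\eps)\log(1/\delta)$ copies, with two-sided error at most $\delta$.
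\end{thm}

For example, the following families are hereditary:
\begin{itemize}[leftmargin=*]
\item the superpositions of at most $r$ even Gaussian states;
\item the even states preparable from the vacuum by matchgates, ancillas, post-selection and at most $t$ gates from any fixed set of parity-preserving gates;
\item the states obtainable by Gaussian operators from one copy of some member of an arbitrary fixed set of even resource states.
\end{itemize}

\begin{proof}
If $\mcp$ is not proper, it suffices to measure parity. So let $\mcp$ be proper, and let $\psi_\nu$ and $\phi_\nu\in\mcp_{n_\nu}$ be twins. By Lemma~\ref{lem:twins}, we must show that $d_\mcp(\psi_\nu)\to0$.

Let $\bH_k$ be the ultraproduct of the spaces $\mch_{n_\nu}^{\ot k}$, that is, the Hilbert space of bounded families $x=(x_\nu)$ modulo those with $\|x_\nu\|\to0$. Put $\bH=\bH_1$. Uniformly bounded families of operators act on these spaces, and $\bH^{\ot k}\subseteq\bH_k$. Our twins define vectors $\psi,\phi\in\bH$, both of which are even because parity is a statistic. There are again four steps:
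\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item The vector $\phi$ occupies finitely many orthogonal ``sectors'', each surrounding a Gaussian state.
\item Bell measurements reveal whether two copies are in the same sector, so $\psi$ has a decomposition of the same kind.
\item The components of $\phi$ lie near an algebraic family $\mct$ of tuples whose sums belong to $\mcp$.
\item The components of $\psi$ satisfy the equations of $\mct$, and so lie near it too.
\end{enumerate}

\medskip\noindent\textit{Step 1.}
Let $L=\frac12\sum_uc_u\ot c_u$ be half of the usual Bell observable. It commutes with $U\ts$ for every matchgate $U$. Let $P^d=\id(|L|\leq d)$.

\begin{lem}\label{lem:anti}
The operator $L$ commutes with $\Num\ot\id+\id\ot\Num$, and $|L|\leq\Num\ot\id+\id\ot\Num$. For $D'>D$,
\[
\big\|P^d\,\big(\id(\Num\leq D)\ot\id(\Num>D')\big)\big\|^4\leq\frac{9^D(2d+1)}{\sqrt{D'-D}}.
\]
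\end{lem}

On $\bH_2$, the projections $P^d$ increase strongly to a projection $P$. Given matchgates $U=(U_\nu)$, the projections $U\ad\id(\Num\leq D)U$ on $\bH$ likewise increase to a projection $E_U$. We call its range the \emph{sector} with \emph{frame} $U$. Lemma~\ref{lem:anti} gives
\begin{equation}\label{eq:sector}
P(x\ot y)=x\ot E_Uy\qquad(x\in\operatorname{ran}E_U,\ y\in\bH).
\end{equation}
If $x\in\operatorname{ran}E_U$ and $y\in\operatorname{ran}E_V$ are nonzero, it follows that $x\ot E_Uy=E_Vx\ot y$. So $E_Uy=\alpha y$ and $E_Vx=\alpha x$ for some $\alpha\in\{0,1\}$, which depends on neither $x$ nor $y$. Thus any two sectors are equal or orthogonal, and $P$ tells us which.

Now take the decomposition of Theorem~\ref{thm:structure}(b). The Gaussian state underlying each term lies in a sector. Group the terms by sector, and write $\phi_{i,\nu}$ for the sum of group $i$ and $U_i$ for a frame of its sector. The terms within a group may be very large and nearly cancel, so we need the following estimate.

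\begin{lem}\label{lem:tails}
Given $r,d,b$, there is a constant $C$ with the following property. If $\chi=\sum_{j=1}^rp_je^{B_j}$, where the $p_j\in\mch_n^+$ have degree at most $d$ and the $B_j$ are two-forms of norm at most $b$, then
\[
\|\chi^{(2k)}\|\leq\frac{C^{k+1}}{\sqrt{k!}}\,\|\chi^{(\leq C)}\|\qquad\text{for all }k\geq0.
\]
\end{lem}

To apply it, work in the frame $U_i$. By the Bloch--Messiah decomposition~\cite{bm}, each Gaussian state in the group is, up to a phase, $\prod_l(\cos\theta_l+\sin\theta_l\,w_lw_l')$ with orthonormal one-forms $w_l,w_l'$. Its number of pairs is a sum of independent Bernoulli variables, with variance at most its mean $\sum_l\sin^2\theta_l$. This mean is bounded, since otherwise Chebyshev's inequality would make the state orthogonal to the sector.

Separating the boundedly many factors with $\sin^2\theta_l>1/2$, we can therefore write the state as $pe^B$, with $\deg p$ and $\|B\|$ bounded. Applying a Majorana preserves this form and raises $\deg p$ by at most one. So Lemma~\ref{lem:tails} applies to $U_{i,\nu}\phi_{i,\nu}$, and each nonzero $\phi_{i,\nu}$, once normalised, defines a unit vector in its sector. These unit vectors are orthogonal and $\|\phi_\nu\|=1$, so the $\phi_{i,\nu}$ are bounded. Discarding those that tend to zero, we obtain
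\[
\phi=\phi_1+\cdots+\phi_s,
\]
with nonzero components in distinct sectors. Equation~\eqref{eq:independent} holds with the $\phi_{i,\nu}$ in place of the $\chi_{j,\nu}$. Also, all moments of $\Num$ in $U_i\phi_i$ are finite.

\medskip\noindent\textit{Step 2.}
For $x\in\bH$ put $\Omega(x)=P_{12}P_{13}x^{\ot3}\in\bH_3$, where the subscripts label copies. By Eq.~\eqref{eq:sector}, $\Omega(\phi)=\sum_i\phi_i^{\ot3}$. Consider the inner products
\begin{equation}\label{eq:invariants}
\big\langle x^{\ot a}\ot\Omega(x)^{\ot b},\ \sigma\big(x^{\ot a'}\ot\Omega(x)^{\ot b'}\big)\big\rangle,
\end{equation}
where $\sigma$ permutes the $a+3b=a'+3b'$ copies. With $P^d$ in place of $P$, their real and imaginary parts are statistics. Letting $d\to\infty$, we see that they agree for $x=\psi$ and $x=\phi$.

In particular, antisymmetrising a given leg of $\Omega(\psi)$ over $s+1$ copies gives zero. If $\mu_1\geq\mu_2\geq\cdots$ are the eigenvalues of the reduced operator of a representative on that leg, the squared norm of this antisymmetrisation is
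\[
\sum_{l_0<\cdots<l_s}\mu_{l_0}\cdots\mu_{l_s}\geq\frac1{(s+1)!}\Big(\sum_{l>s}\mu_l\Big)^{s+1}.
\]
So $\sum_{l>s}\mu_l\to0$. Hence there is a finite-dimensional $W\subseteq\bH$ such that both pairs $(x,\Omega(x))$ lie in $W\oplus W^{\ot3}$. By the first fundamental theorem of invariant theory~\cite{gw}, the quantities in Eq.~\eqref{eq:invariants} span the polynomial invariants of such pairs under $\mathrm U(W)$. The invariants of a compact group separate its orbits. Consequently
\[
\psi=\sum_{i=1}^s\psi_i,\qquad\Omega(\psi)=\sum_{i=1}^s\psi_i^{\ot3}
\]
for some nonzero orthogonal $\psi_i$. Contracting the third leg of $P_{12}\Omega(\psi)=\Omega(\psi)$ with $\psi_i$ gives $P\psi_i\ts=\psi_i\ts$.

We still have to find a sector containing $\psi_i$. This is where we use the path argument of Ref.~\cite{wl}.

\begin{lem}\label{lem:localise}
For every $C$ there are $D$ and $R$, independent of $n$, with the following property. If a unit vector $x\in\mch_n$ satisfies $\|\min(|L|,R)^3x\ts\|\leq C^3$, then $\|\id(\Num\leq D)Vx\|^2\geq1/2$ for some matchgate $V$.
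\end{lem}

The norm of $\min(|L_{12}|,R)^3\Omega(x)$ is the same for $\psi$ and $\phi$. For $\phi$ it is bounded independently of $R$, by Step 1 and Lemma~\ref{lem:anti}. For $\psi$ its square is $\sum_i\|\psi_i\|^2\,\|\min(|L|,R)^3\psi_i\ts\|^2$. So Lemma~\ref{lem:localise}, applied to normalised representatives, gives frames $V_i$ with $E_{V_i}\psi_i\neq0$.

By Eq.~\eqref{eq:sector}, the vector $E_{V_i}\psi_i\ot(\id-E_{V_i})\psi_i$ lies in $\ker P$, so it is orthogonal to $\psi_i\ts$. This forces $E_{V_i}\psi_i=\psi_i$. The $s$ sectors so obtained are distinct, since by Eq.~\eqref{eq:sector} the number of distinct ones is the rank of $\Omega(\psi)$ on one leg. In particular $\psi_i=E_{V_i}\psi$ is even.

\medskip\noindent\textit{Step 3.}
Let $x=(x_1,\ldots,x_s)$ be a tuple of even vectors in the sector with frame $\id$. Its \emph{$M$-mode sample} is the random tuple $(\Gamma(A)x_{i,\nu})_i\in\mch_M^s$, where $A$ is an $M\times n_\nu$ matrix of independent standard complex Gaussians. This plays the part of a random induced subgraph.

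\begin{lem}\label{lem:sample}
The law of the $M$-mode sample converges weakly. The support $Y_M(x)$ of the limit is an irreducible algebraic variety, and $Y_M(x)\subseteq Y_{M+1}(x)$. If every entry of every tuple in every $Y_M(x)$ belongs to a fixed proper hereditary family, then the distance from $x_\nu$ to $Y_{n_\nu}(x)$ tends to zero.
\end{lem}

Apply this to $x=(U_i\phi_i)_i$. Let $\mct_M$ be the closure of the set of tuples $(K_1y_1,\ldots,K_sy_s)$ and their permutations, where $y\in Y_N(x)$ for some $N$ and the $K_i$ are Gaussian operators into $\mch_M$. Writing $K_i=z_i\pi_Mg_i$ shows that, before permuting, this is an increasing union of irreducible varieties in a fixed space. Hence $\mct_M$ is algebraic. The family $\mct$ is stable under separate Gaussian operators on the entries, and we claim that
\begin{equation}\label{eq:sum}
y\in\mct_M\quad\Longrightarrow\quad y_1+\cdots+y_s\in\mcp_M.
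\end{equation}
Indeed, for fixed $K_i$, the set of $y\in\mch_N^s$ with $\sum_iK_iy_i\in\mcp_M$ is closed. By Eq.~\eqref{eq:independent}, it contains every $N$-mode sample for almost all $\nu$. It therefore contains $Y_N(x)$, which proves the claim.

Scaling all but one entry to zero shows that each entry of a tuple in $\mct$ belongs to $\mcp$. The last part of Lemma~\ref{lem:sample} now shows that the distance from $(\phi_{i,\nu})_i$ to $\mct_{n_\nu}$ tends to zero.

\medskip\noindent\textit{Step 4.}
Since its entries can be scaled separately, $\mct_M$ is cut out by polynomials that are homogeneous in each entry. Let $f$ be one of them, with degrees $k_1,\ldots,k_s$ summing to $k$. Divide $k$ copies into blocks of these sizes, allowing empty blocks.

Let $\Pi$ be the product, in any fixed order, of the $P_{ab}$ for pairs of copies in the same block and the $\id-P_{ab}$ for pairs in different blocks. By Eq.~\eqref{eq:sector}, $\Pi$ retains exactly those terms of $(\sum_i\phi_i)^{\ot k}$ which assign one sector to each nonempty block, with different sectors for different blocks. The same holds for $\psi$.

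Let $Q_n$ be the projection onto the orthogonal complement of $\{\bigotimes_iy_i^{\ot k_i}:y\in\mct_n\}$. Since $\mct$ is closed under permutations, Step 3 gives $Q\Pi\phi^{\ot k}=0$. Now $(Q_n)_n$ is a single bounded sequence of operators, and twins agree on every statistic. Approximating $P$ by $P^d$ as before, we conclude that
\[
Q\Pi\psi^{\ot k}=0.
\]

Write $f(y)=\ell(\bigotimes_iy_i^{\ot k_i})$ with $\ell$ linear, and define positive operators $T_\nu$ on $\mch_{n_\nu}^{\ot k}$ by
\[
\langle w,T_\nu w\rangle=\E_A\Big|\ell\Big(\bigotimes_i\big(\Gamma(A)V_{i,\nu}\big)^{\ot k_i}w\Big)\Big|^2 .
\]
They are uniformly bounded, because $\Gamma(A)$ kills degrees above $M$ and Wick's formula gives $\E(A\ad A)^{\ot j}=\sum_{\sigma\in S_j}M^{\operatorname{cycles}(\sigma)}\sigma$. Since $f$ vanishes on $\mct_M$, we have $T=TQ$, and so $T\Pi\psi^{\ot k}=0$.

Furthermore, $T$ kills every term in which a nonempty block $i$ is orthogonal to the sector with frame $V_i$. Only one term of $\Pi\psi^{\ot k}$ is left, and hence $T\bigotimes_i\psi_i^{\ot k_i}=0$. In other words, $f$ tends to zero in mean square on the $M$-mode sample of $x'=(V_i\psi_i)_i$.

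It follows that $Y_M(x')\subseteq\mct_M$ for every $M$. Lemma~\ref{lem:sample} now gives tuples $y_\nu\in\mct_{n_\nu}$ with $\|y_{i,\nu}-V_{i,\nu}\psi_{i,\nu}\|\to0$. By Eq.~\eqref{eq:sum}, the vector $\sum_iV_{i,\nu}\ad y_{i,\nu}$ belongs to $\mcp_{n_\nu}$. Its distance from $\psi_\nu$ tends to zero, as required.
\end{proof}

\section{Discussion}
Closure under post-selected Gaussian operations turns out to be a very restrictive condition. A proper family with this property contains only bounded superpositions of boundedly excited Gaussian states. Bell measurements sort copies of such a state into its macroscopically distinct branches, and each branch can then be examined as a tensor of essentially bounded order. We never have to learn how the branches are oriented relative to one another, because Theorem~\ref{thm:structure}(b) shows that, in the limit, the family places no constraint on this.

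Three questions remain. First, our proof is ineffective, so it does not recover the rate $\eps^{-2}$ known for Gaussian states~\cite{wl,rad,iyer,briet}. Does that rate hold for every hereditary family, or at least for bounded Gaussian rank? Second, a tester with perfect completeness must accept the whole Zariski closure of a family. We do not know whether every Zariski closed hereditary family has such a tester with mode-independent sample-complexity. Finally, Theorem~\ref{thm:main} does not cover families closed only under number-conserving operations, such as bounded superpositions of Slater determinants. The Slater path argument of Ref.~\cite{wl} is a natural place to start on these.

\appendix
\section{Remaining details}\label{app}
Here we prove Lemmas~\ref{lem:diff}--\ref{lem:sample}, in the order in which they appeared.

\begin{proof}[Proof of Lemma~\ref{lem:diff}]
The coefficient of $t_1\cdots t_k$ in the hypothesis is
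\[
\sum_{\{J_1,\ldots,J_q\}}d^qf_{x^{(0)}}\big(C_{J_1}x(i_{J_1}),\ldots,C_{J_q}x(i_{J_q})\big)=0,
\]
where the sum runs over partitions of $[k]$ into nonempty sets. Multiply by $v_{i_1}\cdots v_{i_k}$ and sum over all lists $i$, noting that lists with repetitions contribute zero. The one-part partition gives $k!\,df_{x^{(0)}}(C_{[k]}x^{(k)})$. Every other partition gives a linear combination of products of coordinates of $x^{(|J_1|)},\ldots,x^{(|J_q|)}$, whose coefficients are fixed polynomials in $x^{(0)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
We first show that if $\zeta=(\zeta_1,\ldots,\zeta_q)$ is not $N$-generic, then some nontrivial linear combination of its entries of a common degree $k$ is a polynomial in boundedly many forms of degrees $1,\ldots,k-1$. The bound depends only on $N$ and the list of degrees. For $k=1$, this means that the combination vanishes.

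An $N$-generic tuple with these degrees exists on some number $N'$ of modes: let each entry be a sum of $2^N$ monomials, with all monomials on disjoint modes. As in Step 1 of Theorem~\ref{thm:structure}, a Jacobian minor gives a nonzero polynomial $f$ that vanishes on all $N'$-mode tuples which are not $N$-generic. In particular, $f$ vanishes on every $\Gamma(A)\zeta$. Replacing $f$ by a nonzero derivative of the highest order with this last property, we may assume that $df\neq0$ at some $\Gamma(A_0)\zeta$.

Let $k$ be the largest degree of an entry on which this differential is nonzero. Choose $S=\{s_1<\cdots<s_k\}$ such that the derivatives $h_j=\partial f/\partial(\zeta_j)_S$ at that point, for $\deg\zeta_j=k$, are not all zero. Let $x$ be the image of $\zeta$ under the map induced by $v\mapsto(A_0v,v)$, regarded as an element of $\mch_{N'}^q\ot\mch_n$.

Given a list $i$, let $B$ send $v_{i_l}$ to $t_lv_{s_l}$ and all other basis vectors to zero. The identity $f(\Gamma(A_0+B)\zeta)=0$ is then the hypothesis of Lemma~\ref{lem:diff}, with $C_J$ being right multiplication by $\prod_{l\in J}v_{s_l}$. Entries of degree below $k$ do not occur in $x^{(k)}$, and $df$ vanishes on entries of degree above $k$. The form supplied by that lemma is therefore $\sum_jh_j\zeta_j$, which proves the claim.

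Now start with $\zeta_\nu=\xi_\nu$. If, for some $N$, almost all $\zeta_\nu$ fail to be $N$-generic, use the claim to replace one entry by boundedly many forms of lower degree. The old entries are polynomials in the new ones, and the new list of degrees is the same for almost all $\nu$. Each replacement lowers the vector counting the entries of each degree, ordered lexicographically from the top degree. The process therefore terminates.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:formal}]
Consider even power series $G$ in the variables of $F$, now with coefficients in the exterior algebra of finitely many \emph{explicit} modes. Let $\mcf$ be the set of those $G$ for which every specialisation by forms on further modes lies in $\langle F\rangle$. Then $F\in\mcf$. The set $\mcf$ is stable under Gaussian operators on the explicit modes, and under replacing or shifting a variable by a form on fresh explicit modes.

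We will use the operator that \emph{contracts} two modes $b,b'$. It sends $1$ and $bb'$ to $1$, and $b$ and $b'$ to $0$. It is Gaussian, being the exponential of a pair annihilator followed by projection onto the vacuum.

\smallskip\noindent\emph{Derivatives as gate parameters.}
Let $\mbc[\partial]$ be the polynomial ring in the derivatives with respect to the even variables. A \emph{root vector} is a product $X$ of two creation or annihilation operators on distinct explicit modes, so that $e^{qX}=1+qX$. We claim that $1+qX$ preserves $\mcf$ for every $q\in\mbc[\partial]$ and every root vector $X$.

Shifting an even variable $y$ of degree $2k$ by a monomial $b_1\cdots b_{2k}$ on fresh modes turns $G$ into $(1+b_1\cdots b_{2k}\partial_y)G$. Contract $b_3,\ldots,b_{2k}$ in pairs, and then apply the linear map sending $b_1,b_2$ to $v_1,v_2$ and fixing the other modes. The result is $(1+\partial_ya_1\ad a_2\ad)G$. On three or more modes, all root vectors and their negatives are conjugate under matchgates. So the claim holds for $q=\partial_y$.

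It also holds for constants, and the set of $q$ for which it holds is closed under addition. It is closed under multiplication because
\[
e^{qX}e^{q'X'}e^{-qX}e^{-q'X'}=e^{qq'a_1\ad a_2\ad}\qquad\text{for }X=a_1\ad a_3,\ X'=a_3\ad a_2\ad .
\]
This proves the claim. By acting on two fresh modes and post-selecting both on being occupied, we also see that $G\in\mcf$ implies $qG\in\mcf$.

\smallskip\noindent\emph{A differential equation.}
Let $F_I$ be the coefficient in $F$ of the product of a set $I$ of odd variables, where $|I|$ is necessarily even. Then $F_I\in\mcf$: replace each odd variable by a monomial on its own block of modes, and post-select on exactly the blocks in $I$ being full.

Fix an even variable $y$, put $q_l=\partial_y^{2^{l-1}}$ for $1\leq l\leq m$, and write $w(S)=\sum_{l\in S}2^{l-1}$. An antisymmetric matrix of even size with ones above the diagonal has Pfaffian one, so
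\[
\exp\Big(\sum_{l<l'}q_lq_{l'}v_lv_{l'}\Big)=\sum_{|S|\text{ even}}\partial_y^{w(S)}v_S.
\]
Apply this product of gates to $qF_I$ and set all variables to zero. We find that
\[
\sum_{|S|\text{ even}}\big(\partial_y^{w(S)}qF_I\big)(0)\,v_S\in\langle F\rangle_m\qquad\text{for all }q\in\mbc[\partial].
\]
These vectors form a linear subspace, which by hypothesis is not all of $\mch_m^+$. The integers $w(S)$ are distinct and less than $2^m$. So there is a nonzero polynomial $u$ of degree less than $2^m$ with $(q\,u(\partial_y)F_I)(0)=0$ for all $q$, which means that $u(\partial_y)F_I=0$.

Multiplying over $I$, we obtain for each even variable a nonzero polynomial $u_y$ of bounded degree with $u_y(\partial_y)F=0$. The formal solutions of these equations form a finite-dimensional space of exponential polynomials. Thus $F=\sum_jp_je^{\lambda_j}$, with boundedly many nonzero $p_j$ of bounded degree, and distinct linear combinations $\lambda_j$ of the even variables. Moreover, there are $\rho_j\in\mbc[\partial]$ which act on the solution space as the projections onto its joint generalised eigenspaces.

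\smallskip\noindent\emph{The exponents are quadratic.}
Suppose that $\lambda_j$ involves a variable of degree $2k\geq4$. For a suitable $I$, some element of $\mbc[\partial]$ sends $F_I$ to $e^{\lambda_j}$. Hence $e^\xi\in\langle F\rangle$ for every $2k$-form $\xi$. In particular, $\langle F\rangle$ contains every product of factors $1+b_1\cdots b_{2k}$ on disjoint blocks.

Contracting two modes within a block reduces its size by two. Contracting one mode from each of two blocks, of sizes $l$ and $l'$, fuses them into a block of size $l+l'-2$, up to a sign that can be absorbed in a basis vector. As $2k\geq4$, we can produce blocks of every even size. We therefore obtain the vector of Eq.~\eqref{eq:cats} for any $m_0$. Its Gaussian images are dense, which contradicts the hypothesis.

\smallskip\noindent\emph{Independence.}
Write $K_j=z_j\pi_Mg_j$, with all $g_j\in\Spin(2N,\mbc)$ for a common $N\geq3$ which also accommodates the forms $\zeta$. Regard these $N$ modes as explicit, and shift the variables by $\zeta$. This turns $F=\sum_jF_j$ into $G=\sum_jG_j\in\mcf$, where $G_j=\rho_jG$ and $G_j(0)=F_j(\zeta)$.

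The gate $1+t\rho_jX$ acts as $e^{tX}$ on the $j$th generalised eigenspace, and as the identity on the others. The elements $e^{tX}$ generate $\Spin(2N,\mbc)$, so $\sum_jg_jG_j\in\mcf$. Applying $\sum_jz_j\rho_j$, setting the variables to zero and applying $\pi_M$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anti}]
We have $L=\sum_iL_i$, where the operators $L_i=a_i\ot a_i\ad+a_i\ad\ot a_i$ commute. As in Ref.~\cite{wl}, decompose the two-copy space according to the total occupation of each mode. Every operator in the statement preserves these blocks. On a block, $L_i$ vanishes unless mode $i$ is singly occupied, in which case it is an involution moving that particle to the other copy.

Suppose that $k$ modes are singly occupied, and let $w$ be the basis vector with all $k$ of those particles in the second copy. Identify $\prod_{i\in S}L_iw$ with the character $\prod_{i\in S}s_i$ on $\{\pm1\}^k$. This identifies the block unitarily with the functions on the cube under the uniform measure, and $L$ becomes multiplication by $\sum_is_i$. The first two claims follow.

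If the block meets the range of $\id(\Num\leq D)\ot\id(\Num>D')$, then $k\geq D'-D$, and vectors in that range correspond to polynomials $p$ of degree at most $D$. The set $Z=\{|\sum_is_i|\leq d\}$ has measure at most $(2d+1)/\sqrt k$. By Cauchy--Schwarz and Bonami's inequality $\|p\|_4^4\leq9^D\|p\|_2^4$~\cite{odonnell},
\[
\|\id_Zp\|_2^4\leq\Pr(Z)\,\|p\|_4^4\leq\frac{9^D(2d+1)}{\sqrt k}\|p\|_2^4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tails}]
In a suitable orthonormal basis, a two-form is $B=\sum_l\mu_lv_{2l-1}v_{2l}$. For a $2k$-form $w$, Cauchy--Schwarz gives
\[
\Big\|\sum_l\bar\mu_la_{2l}a_{2l-1}w\Big\|^2\leq\|B\|^2\sum_l\|a_{2l}a_{2l-1}w\|^2\leq k\|B\|^2\|w\|^2.
\]
Taking adjoints, multiplication by $B$ has norm at most $\sqrt k\|B\|$ from degree $2k-2$ to degree $2k$.

The even part of the exterior algebra is commutative, and $\sum_kt^k\chi^{(2k)}=\sum_jp_j(t)e^{tB_j}$ with polynomials $p_j(t)$ of degree at most $d$. This function is annihilated by $\prod_j(\partial_t-B_j)^{d+1}$, which has order $J=r(d+1)$. For $k\geq J$ we therefore have
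\[
k!\,\chi^{(2k)}=\sum_{l=1}^J\pm\,\sigma_l\,(k-l)!\,\chi^{(2k-2l)},
\]
where $\sigma_l$ is the $l$th elementary symmetric polynomial in the $B_j$, each repeated $d+1$ times. Multiplication by $\sigma_l$ has norm at most $\binom Jlb^l\sqrt{k!/(k-l)!}$ here. So the numbers $u_k=\sqrt{k!}\,\|\chi^{(2k)}\|$ satisfy $u_k\leq\sum_{l=1}^J\binom Jlb^lu_{k-l}$, and the claim follows by induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:localise}]
We first extend the path property of Ref.~\cite{wl} from the Bell test to any nondecreasing function $h$ of $|L|$. Write $r_h(x)=\langle x\ts,h(|L|)x\ts\rangle$. We claim that every unit vector $x$ is joined to a Gaussian state by a path of unit vectors on which $r_h\leq r_h(x)$.

The projections $\Pi_\alpha=(\id\pm ic_uc_{u'})/2$, with $u<u'$, satisfy $\sum_\alpha\Pi_\alpha\ts=n^2-L^2$, and each $\Pi_\alpha\ts$ commutes with $L$~\cite[Appendix A]{wl}. Put $p_\alpha=\|\Pi_\alpha x\|^2$, and let $x_\alpha$ be the normalised branch when $p_\alpha>0$. With expectations taken in $x\ts$,
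\[
\sum_\alpha p_\alpha^2\,r_h(x_\alpha)=\big\langle h(|L|)(n^2-L^2)\big\rangle\leq\big\langle h(|L|)\big\rangle\big\langle n^2-L^2\big\rangle=r_h(x)\sum_\alpha p_\alpha^2,
\]
because a nondecreasing and a nonincreasing function of $|L|$ have nonpositive covariance. So some branch has $r_h(x_\alpha)\leq r_h(x)$.

Rotate the measured mode to the first mode, and vary the weight $t\in[0,1]$ of this branch. Since $L$ conserves the total occupation of that mode, $r_h$ is a quadratic function of $t$. If it is convex, it stays at most $r_h(x)$ on the way to $x_\alpha$. If it is concave, it is nonincreasing on the way to one of the two endpoints. At either endpoint the first mode has definite occupation, and $L$ acts as the Bell observable of the other $n-1$ modes. The claim follows by induction on $n$.

Now put $D=\lceil4(C+1)^2\rceil$. Let $w(x)$ be the maximum of $\|\id(\Num\leq D)Vx\|^2$, where $V$ ranges over matchgates and their products with $c_1$. The function $\sqrt w$ is $1$-Lipschitz, and $w=1$ on Gaussian states. We will choose $R$ so that no unit vector satisfying the hypothesis has $w=1/2$. The path for $h=\min(|L|,R)^6$ and the intermediate value theorem then give $w(x)>1/2$. This proves the lemma, since a factor $c_1$ can be removed at the cost of increasing $D$ by one.

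Suppose, then, that $y$ satisfies the hypothesis and $w(y)=1/2$. Change frame so that $\|y^{(\leq D)}\|^2=1/2$, and put $t(j)=\|y^{(>j)}\|$ and $S_j=\id(\Num\leq D)\ot\id(\Num>2j)$. By Lemma~\ref{lem:anti}, there are $\tau\in(0,1]$ and $j_0\geq D$, depending only on $D$, such that $\|S_jP^{\tau\sqrt j}\|\leq1/8$ for all $j\geq j_0$.

Let $\Xi$ be the part of $y\ts$ with more than $2j$ particles in total. Then $\|\Xi\|\leq\sqrt2\,t(j)$ and $\|S_j\Xi\|=t(2j)/\sqrt2$. Since $L$ conserves the total particle number, Markov's inequality gives, for $j\leq R$,
\[
\|(\id-P^{\tau\sqrt j})\Xi\|\leq\|(\id-P^{\tau\sqrt j})y\ts\|\leq(C/\tau)^3j^{-3/2}.
\]
Combining these estimates,
\[
t(2j)\leq\tfrac14t(j)+\sqrt2\,(C/\tau)^3j^{-3/2}\qquad(j_0\leq j\leq R).
\]
As $2^{3/2}/4<1$, iteration gives $t(j)\leq C_1j^{-3/2}$ for all $j=2^lj_0\leq R$, where $C_1$ depends only on $C$.

Fix $j=2^lj_0$ so large that $C_1j^{-1/2}\leq1/100$, and set $R=2j$. The normalisation $y'$ of $y^{(\leq j)}$ satisfies $\|y'-y\|\leq2t(j)\leq1/50$. Since $|L|\leq R$ on $(y')\ts$,
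\[
\|L(y')\ts\|\leq\|\min(|L|,R)y\ts\|+2R\|y'-y\|\leq C+8jt(j)\leq C+1.
\]
Finally, bring the covariance matrix of $y'$ to normal form, with $\mu_i=\langle1-2a_i\ad a_i\rangle\in[0,1]$. In that frame,
\[
\langle\Num\rangle=\tfrac12\sum_i(1-\mu_i)\leq\tfrac12\sum_i(1-\mu_i^2)=\|L(y')\ts\|^2\leq D/4.
\]
Hence $w(y')\geq3/4$, and $\sqrt{w(y)}\geq\sqrt3/2-1/50>1/\sqrt2$. This is the required contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
We expand $x$ in forms that behave like independent variables. This is a limiting version of the decomposition of De and Servedio~\cite{ds}, with an algebraic counterpart in Ref.~\cite{ess}. The central limit argument is that behind the fourth moment theorem~\cite{np}.

\smallskip\noindent\emph{Independent variables.}
The sector with frame $\id$ is the orthogonal sum of the ultraproducts $\mathbf A_j$ of the spaces $\bigwedge^j\mbc^{n_\nu}$. Multiplication is bounded in fixed degrees, so it passes to these spaces. For each $j\geq1$, choose an orthonormal basis of the orthogonal complement, in $\mathbf A_j$, of all products of two forms of positive degree. Call all of these basis elements $\xi_a$. By induction on the degree, their monomials span a dense subspace of each $\mathbf A_j$.

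Regard $\xi_{a,\nu}$ as an antisymmetric tensor. Each of its nontrivial matrix flattenings has operator norm tending to zero, since otherwise the top singular vectors would give a product not orthogonal to $\xi_a$.

For $j$-forms $y,y'$ and $j$-element sets $S,S'\subseteq[M]$, Wick's formula gives
\begin{equation}\label{eq:covariance}
\E\big[\,\overline{(\Gamma(A)y)_S}\,(\Gamma(A)y')_{S'}\big]=j!\,\delta_{SS'}\langle y,y'\rangle .
\end{equation}
More generally, it expresses each joint moment of the coordinates of the $\Gamma(A)\xi_{a,\nu}$ and their conjugates as a finite sum of tensor networks, in which no tensor is contracted with itself.

Suppose that a connected component of such a network is not a fully contracted pair. Then it contains two adjacent tensors whose shared legs form a proper subset of the legs of one of them. By the flattening bound, their contraction has norm tending to zero, and by Cauchy--Schwarz so does the value of the network. Only the fully contracted pairs survive. Hence any finitely many of the $\Gamma(A)\xi_{a,\nu}$ converge, in moments and in law, to independent nondegenerate complex Gaussian forms $\gamma_a$ on $M$ modes.

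Distinct monomials in the $\gamma_a$ are orthogonal in expectation, because the phase of each $\gamma_a$ can be rotated separately. By Eq.~\eqref{eq:covariance} with $M$ large, distinct monomials in the $\xi_a$ are orthogonal too. So the entries of $x$ have orthogonal expansions in monomials. These involve at most countably many variables, which we label $\xi_1,\xi_2,\ldots$.

Let $F^k=(F_1^k,\ldots,F_s^k)$ be the tuple of formal states obtained by keeping only the monomials in the first $k$ variables. Then $F^k(\xi)\to x$ as $k\to\infty$. By Eq.~\eqref{eq:covariance}, $F^k(\gamma)$ converges in $L^2$ to a random tuple $Z$, and the law of the $M$-mode sample converges to that of $Z$.

\smallskip\noindent\emph{The support.}
The closures of the sets of $M$-mode specialisations of the $F^k$ form an increasing sequence of irreducible varieties. They are therefore equal to a fixed variety $Y$ for all large $k$, and $Z\in Y$ almost surely. We show that the support of $Z$ is all of $Y$.

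Fix such a $k$, and regard $Z$ as a polynomial map in $\gamma_1,\ldots,\gamma_k$ whose coefficient vector $\theta$ depends on the remaining variables. The mean $\E\theta$ is the coefficient vector of $F^k$. At a suitable fixed point, some Jacobian minor of size $\dim Y$ is a polynomial $J$ in the coefficients with $J(\E\theta)\neq0$.

The vector $\theta$ is an $L^2$ limit of holomorphic polynomials of bounded degree in complex Gaussians. By hypercontractivity~\cite{odonnell}, it is their limit in every $L^p$ with $p<\infty$. The mean of a holomorphic polynomial is its value at zero, so $\E J(\theta)=J(\E\theta)\neq0$.

By Fubini's theorem and continuity, for almost every $\theta$ the whole image of the corresponding polynomial map lies in the support of $Z$. With positive probability $J(\theta)\neq0$, and that image is then dense in $Y$. Thus $Y_M(x)=Y$. This description also gives $Y_M(x)\subseteq Y_{M+1}(x)$.

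\smallskip\noindent\emph{Approximation.}
Under the final hypothesis, each family $\langle F_i^k\rangle$ is proper. By Lemma~\ref{lem:formal}, each $F_i^k$ is then an exponential polynomial with quadratic exponents. For fixed $k$, Lemma~\ref{lem:tails} therefore shows that the high-degree tail of $F_i^k(\xi_\nu)$ is small uniformly in $\nu$. It follows that the vectors $F_i^k(\xi_\nu)$ represent the element $F_i^k(\xi)$ of $\bH$. Since $F^k(\xi_\nu)\in Y_{n_\nu}(x)$, the limiting distance from $x_\nu$ to $Y_{n_\nu}(x)$ is at most $\|x-F^k(\xi)\|$. This tends to zero as $k\to\infty$.
\end{proof}

\end{document}
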